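\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[Recovering a Determinant from Proper Principal Minors]{Recovering the Determinant of a Matrix from its Proper Principal Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the determinant of a matrix fails to be determined by its other principal minors. We answer this question, over any field and with no genericity assumption, for matrices with a symmetric pattern of zeros. These include all magnitude-symmetric, Hermitian, and dense matrices. Up to relabeling and diagonal scaling, two such matrices of order at least three with equal proper principal minors and unequal determinants belong to one of three explicit families: cycles, ladders, and an exceptional family of order five. It follows that, in order five and higher, the proper principal minors leave at most two values for the determinant unless the sparsity graph is a cycle. We also describe, in terms of the charged sparsity graph, exactly which sets can be minimal sets on which the principal minors of two magnitude-symmetric matrices disagree.
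\end{abstract}

\maketitle

\section{Introduction}

An $N\times N$ matrix has $2^N$ principal minors and only $N^2$ entries, and typically its small principal minors determine its large ones. This is what makes the method of moments practical for determinantal point processes (DPPs), where a principal minor of the kernel is the probability that a given set of items appears in a sample. In this paper, we study the exceptions. If two matrices do not have the same principal minors, there is an inclusion-minimal set on which their minors disagree. The two submatrices on this set have equal proper principal minors and unequal determinants. Every failure of small minors to determine large ones is therefore caused by such a pair, and it is natural to ask for a list of them.

Matrices that share \emph{all} of their principal minors are well understood. Hartfiel and Loewy \cite{HL,Loewy} gave rank conditions under which they are diagonally similar up to transposition, and Chatterjee, Ghosh, Gurjar, and Raj \cite{CGGR} settled the general case. For minors of restricted order, the known results concern special classes. For symmetric matrices, it is enough to compare the minors on vertices, edges, and induced cycles of the sparsity graph \cite{ES}; see also \cite{UBMR}. Boussa\"iri and Chergui \cite{BC} showed that minors of order at most four suffice for dense HL-indecomposable skew-symmetric matrices, and noted that matrices supported on a cycle can differ in their determinants alone. Aravind et al.\ \cite[Theorem 1.3]{ACGGRS} recently proved that order four suffices for every dense matrix with a \emph{rank-one extension property}. Their Appendix B takes up the question of whether this hypothesis can be dropped.

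The closest work to ours is that of Brunel and Urschel \cite{BU} on real magnitude-symmetric matrices ($|K_{i,j}|=|K_{j,i}|$), which are the kernels of signed DPPs \cite{Brunel}. Under a genericity condition, they showed that the order needed is an invariant $\ell_+$ of the charged sparsity graph. Their analysis leads to certain cycles with chords, and in \cite[Example 1]{BU} a cycle with many crossing chords supports two matrices whose principal minors differ only in the determinant. So induced cycles are not the only obstruction, and this example prompts our question.

\subsection{Our contributions}

We find all of the obstructions among \emph{combinatorially symmetric} matrices, i.e., those for which $A_{i,j}=0$ if and only if $A_{j,i}=0$. In Section \ref{sec:pairs}, we state our questions and collect basic tools. In Section \ref{sec:families}, we construct three families of pairs. The first consists of cycles. The second consists of \emph{ladders}, which are symmetric except at two end edges and satisfy a chain of rank conditions. Ladders include the example of \cite{BU}, but they can also be dense. The third is a family of $5\times5$ matrices that we call \emph{pentagons}. In Section \ref{sec:classify}, we prove our main result, that this list is complete over every field (Theorem \ref{thm:main}). In particular, outside of order five, the two matrices differ in just one pair of opposing entries, up to diagonal similarity.

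In Section \ref{sec:recover}, we deduce that for $N\ge5$ the proper principal minors leave at most two values for the determinant, unless the sparsity graph is a cycle (Theorem \ref{thm:two}). We then treat magnitude-symmetric matrices without genericity (Theorem \ref{thm:mag}), and explain how the order-four theorem of \cite{ACGGRS} follows from the classification.

\subsection{Notation and Definitions}

Matrices are $N\times N$ over an arbitrary field $\F$ unless stated otherwise. For $I,J\subseteq[N]=\{1,\dots,N\}$, we write $\bar I$ for the complement of $I$ and $A_{I,J}$ for the submatrix with rows $I$ and columns $J$. We set $A_I=A_{I,I}$ and $\Delta_I(A)=\det A_I$. Intervals are abbreviated, so that $A_{<k,>k}$ has rows $1,\dots,k-1$ and columns $k+1,\dots,N$. We write $X$ for a diagonal matrix of indeterminates $x_i$. A matrix is \emph{dense} if it has no zero entry off the diagonal.

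The \emph{sparsity graph} $G$ of a combinatorially symmetric matrix $A$ has an edge $ij=\{i,j\}$ whenever $i\ne j$ and $A_{i,j}\ne0$. All cycles are simple and have length at least three. For an oriented cycle $C=i_1\,i_2\cdots i_k\,i_1$, let $C^{-1}$ be the same cycle oriented in the opposite direction, and let
$$A(C)=A_{i_1,i_2}A_{i_2,i_3}\cdots A_{i_k,i_1}.$$
The \emph{diamond} is the complete graph on four vertices with one edge removed.

\section{Principal Minors and Critical Pairs}\label{sec:pairs}

We call a pair $(A,B)$ of combinatorially symmetric matrices \emph{critical} if $\Delta_S(A)=\Delta_S(B)$ for all $S\subsetneq[N]$ and the \emph{gap} $\delta=\det A-\det B$ is nonzero. Since $\det(A+X)=\sum_S\Delta_S(A)\prod_{i\notin S}x_i$, this means that
\begin{equation}\label{eq:crit}
\det(A+X)-\det(B+X)=\delta\in\F\setminus\{0\}.
\end{equation}
We consider three questions.
\begin{enumerate}
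\item[(Q1)] What are the critical pairs?
\item[(Q2)] How many determinants are consistent with given proper principal minors?
\item[(Q3)] On which sets can two magnitude-symmetric matrices with a given charged sparsity graph restrict to a critical pair?
\end{enumerate}

Orders one and two are trivial, so we assume that $N\ge3$. The matrices of a critical pair then have the same diagonal, the same products $A_{i,j}A_{j,i}=B_{i,j}B_{j,i}$, and the same graph $G$. The \emph{gain} of an oriented edge is $g(i,j)=B_{i,j}/A_{i,j}=g(j,i)^{-1}$.

We call a cycle $C$ \emph{straight} if $A(C)=B(C)$, \emph{twisted} if it is not straight, and \emph{reversed} if $A(C)=B(C^{-1})$. None of these properties depends on the orientation. A subgraph is straight (reversed) if all of its cycles are, and it is enough to check the fundamental cycles of a spanning forest. The pair $(A,B^T)$ is also critical, and being reversed for $(A,B)$ is the same as being straight for $(A,B^T)$.

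Two pairs are \emph{equivalent} if one is obtained from the other by a simultaneous relabeling of the indices and a scaling
$$(A,B)\mapsto(D_1AD_2,\,D_3BD_4),\qquad D_1D_2=D_3D_4,$$
with invertible diagonal matrices $D_i$. A scaling multiplies the principal minors and cycle products of both matrices on a given vertex set by the same nonzero number, so it preserves all of the properties above. If a vertex $v$ is adjacent to all others, we may \emph{normalize at $v$}. This is the scaling that replaces $A_{i,j}$ by $A_{i,j}/(A_{i,v}A_{v,j})$ for $i,j\ne v$, replaces the off-diagonal entries in row and column $v$ by ones, and acts likewise on $B$.

\begin{lemma}\label{lm:basic}
Let $(A,B)$ be a critical pair.
\begin{enumerate}[(i)]
\item $G$ is two-connected.
\item If a subgraph $H$ is straight, then $DBD^{-1}$ agrees with $A$ on the edges of $H$, for some diagonal $D$ whose entries are products of gains of edges of $H$. In particular, $G$ is neither straight nor reversed.
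\item Every induced cycle with fewer than $N$ vertices is straight or reversed.
\end{enumerate}
\end{lemma}

\begin{proof}
If $G$ is disconnected, the determinant is a product of proper principal minors. If a vertex $v$ separates the other vertices into nonempty sets $S$ and $T$, the determinant equals $\Delta_{S\cup v}\Delta_T+\Delta_S\Delta_{T\cup v}-\Delta_v\Delta_S\Delta_T$. This proves (i). For (ii), choose $D$ so that the gains on a spanning forest of $H$ become one. For (iii), the minor $\Delta_{V(C)}(A)$ equals $\pm(A(C)+A(C^{-1}))$ plus a polynomial in the diagonal entries and the products $A_{i,j}A_{j,i}$. Hence $A(C),A(C^{-1})$ have the same sum and product as $B(C),B(C^{-1})$.
\end{proof}

We call an edge $e$ a \emph{hinge} of $(A,B)$ if $G-e$ is straight. In the language of gain graphs \cite{Zaslavsky}, its deletion leaves a balanced graph. By Lemma \ref{lm:basic}(ii), $B$ is then diagonally similar to a matrix that differs from $A$ exactly on $e$, and a cycle is twisted if and only if it contains $e$.

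We will find hinges by induction, using a Schur complement with an indeterminate pivot. (Generic diagonal shifts are used in \cite{HL,Loewy}, and Schur complements in \cite{GT}.) For $v\in[N]$ and a new indeterminate $s$, define a matrix over $\F(s)$ by
$$A^v_{i,j}=A_{i,j}-s\,A_{i,v}A_{v,j},\qquad i,j\ne v.$$
It is combinatorially symmetric. Its graph $G^v$ is obtained from $G-v$ by making the neighbors of $v$ pairwise adjacent.

\begin{lemma}\label{lm:elim}
Let $A,B$ be combinatorially symmetric matrices of order $N\ge4$ with the same diagonal, and let $\delta\in\F\setminus\{0\}$. Then $(A,B)$ is critical with gap $\delta$ if and only if $(A^v,B^v)$ is critical with gap $\delta s$. In this case:
\begin{enumerate}[(i)]
\item A cycle of $G-v$ that is straight for $(A^v,B^v)$ is straight for $(A,B)$.
\item The gain of an edge $ij$ of $G^v$ lies outside $\F$ if and only if $vij$ is a twisted triangle of $G$. Otherwise, it equals $g(i,j)$ if $ij$ is an edge of $G$, and it equals $g(i,v)g(v,j)$ if $i$ and $j$ are neighbors of $v$.
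\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $A_{v,v}$ by $1/s$ and taking a Schur complement gives
$$\Delta_S(A^v)=(1-sA_{v,v})\Delta_S(A)+s\,\Delta_{S\cup v}(A),\qquad v\notin S,$$
which proves the first claim. For (i), set $s=0$. For (ii), the gain in question is $(B_{i,j}-sB_{i,v}B_{v,j})/(A_{i,j}-sA_{i,v}A_{v,j})$.
\end{proof}

We also need two facts about non-principal minors.

\begin{lemma}\label{lm:path}
Let $M$ be combinatorially symmetric and $i\ne j$. If the $(i,j)$ cofactor of $M+X$ is a nonzero constant, then the graph of $M$ is a path with ends $i$ and $j$.
\end{lemma}

\begin{proof}
The cofactor is a signed sum, over paths $P$ from $j$ to $i$, of the product of the entries along $P$ times the principal minor of $M+X$ on the remaining vertices. So such a path exists, and we let $P$ be a shortest one. It is induced, so no other such path lies within $V(P)$. Hence the coefficient of $\prod_{k\notin V(P)}x_k$ is nonzero, and $P$ must contain every vertex.
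\end{proof}

\begin{lemma}\label{lm:swap}
Let $e=\{i,j\}$ and $e'=\{k,l\}$ be distinct pairs, not necessarily disjoint. Suppose that $A$ is symmetric except possibly at $e$ and $e'$, and that $B$ is obtained from $A$ by exchanging $A_{i,j}$ and $A_{j,i}$. Then
$$\det A-\det B=\pm(A_{i,j}-A_{j,i})(A_{k,l}-A_{l,k})\det A_{\overline{e'},\overline{e}}.$$
\end{lemma}

\begin{proof}
This is a polynomial identity, so we may take the free entries of $A$ to be indeterminates. Let $M$ be $A$ with both entries at $e$ replaced by zero, and let $W=M^{-1}$. Expanding in these two entries gives
$$\det A-\det B=(A_{i,j}-A_{j,i})(W_{j,i}-W_{i,j})\det M.$$
From $W^T-W=W(M-M^T)W^T$ we get
$$W_{j,i}-W_{i,j}=(A_{k,l}-A_{l,k})(W_{i,k}W_{j,l}-W_{i,l}W_{j,k}).$$
By Jacobi's identity, $\det M\det W_{e,e'}=\pm\det M_{\overline{e'},\overline e}=\pm\det A_{\overline{e'},\overline e}$.
\end{proof}

\section{Properties of Cycles, Ladders, and Pentagons}\label{sec:families}

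In each of the following definitions, $A$ and $B$ are combinatorially symmetric and have the same, arbitrary, diagonal.

\begin{definition}
The pair $(A,B)$ is a \emph{cycle pair} if $G$ is the cycle $C=1\,2\cdots N\,1$ and $B$ is obtained from $A$ by replacing $(A_{1,2},A_{2,1})$ with $(tA_{1,2},A_{2,1}/t)$, for some $t\notin\{0,\,1,\,A(C^{-1})/A(C)\}$.
\end{definition}

\begin{definition}
The pair $(A,B)$ is a \emph{ladder} if $N\ge4$, the pairs $\{i,j\}$ with $A_{i,j}\ne A_{j,i}$ are exactly $\{1,2\}$ and $\{N-1,N\}$,
\begin{equation}\label{eq:ranks}
\begin{aligned}
\rank A_{\le k,>k}&=2\quad\text{for }2\le k\le N-2,\\
\rank A_{<k,>k}&=1\quad\text{for }3\le k\le N-2,
\end{aligned}
\end{equation}
and $B$ is obtained from $A$ by exchanging $A_{1,2}$ and $A_{2,1}$.
\end{definition}

\begin{definition}
The pair $(A,B)$ is a \emph{pentagon} if $N=5$,
\begin{equation}\label{eq:pent}
A=\begin{pmatrix}
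*&p&p'&p'&1\\
q&*&q&p'&1\\
q'&p&*&p&1\\
q'&q'&q&*&1\\
1&1&1&1&*
\end{pmatrix}
\end{equation}
for distinct nonzero $p,q,p',q'$ with $pq=p'q'$, and $B$ is obtained from $A$ by exchanging $p$ and $q$.
\end{definition}

The conditions \eqref{eq:ranks} are of the kind that define blocking sequences \cite{BCG}. The pair in \cite[Example 1]{BU} is a ladder when its vertices are listed as $1,N,2,N-1,\dots$. A real pentagon is given by $(p,q,p',q')=(1,6,2,3)$, and Hermitian ones arise from $q=\bar p$ and $q'=\overline{p'}$.

The next lemma explains the rank conditions.

\begin{lemma}\label{lm:const}
Let $N\ge4$ and $P=\det(A+X)_{\le N-2,\ge3}$. If \eqref{eq:ranks} holds, then $P$ is a nonzero constant. Conversely, if $P$ is a nonzero constant, then \eqref{eq:ranks} holds after a relabeling of $R=\{3,\dots,N-2\}$.
\end{lemma}

\begin{proof}
Let $Q=A_{\le N-2,\ge3}$, with rows and columns keeping their labels. If $P$ is a nonzero constant, then $Q$ is invertible. The same is true under \eqref{eq:ranks}: the first two rows of $Q$ are independent, and each later row $k$ lies outside the span of the earlier rows, even on the columns greater than $k$. In either case, let $T=(Q^{-1})_R$, so that
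$$P=\det Q\,\det(I+X_RT).$$
The nullity theorem \cite{FM} states that an invertible $m\times m$ matrix $Q$ satisfies $\rank Q_{I,J}=\rank(Q^{-1})_{J^c,I^c}+|I|+|J|-m$, where complements are taken among the rows and columns of $Q$. Here it gives
$$\rank A_{<k,>k}=1+\rank T_{\le k,\ge k},\qquad \rank A_{\le k,>k}=2+\rank T_{\le k,>k}.$$
Thus \eqref{eq:ranks} holds if and only if $T$ is strictly lower triangular, and then $P$ is constant. Conversely, if $P$ is constant, all nonempty principal minors of $T$ vanish. The directed graph of $T$ then has no loop or directed cycle, since a shortest one would give a nonzero principal minor. So $T$ is strictly lower triangular after a relabeling.
\end{proof}

\begin{proposition}\label{prop:suff}
Cycle pairs, ladders, and pentagons are critical. Moreover, if $A$ has the form \eqref{eq:pent} with arbitrary parameters, $B$ is obtained by exchanging $p$ and $q$, and $(A,B)$ is critical, then $(A,B)$ is a pentagon.
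\end{proposition}

\begin{proof}
For a cycle pair, the left side of \eqref{eq:crit} is $\pm(1-t)(A(C)-A(C^{-1})/t)$. For a ladder, apply Lemma \ref{lm:swap} to $A+X$ and use Lemma \ref{lm:const}.

Now let $A$ have the form \eqref{eq:pent}. In $A_{[4]}$, the sum $A(C)+A(C^{-1})$ is $pq(p'+q')$ for the triangles $123,234$ and is $p'q'(p+q)$ for the triangles $124,134$. So the proper principal minors of $A_{[4]}$ are symmetric in $p$ and $q$. The products along the six oriented four-cycles sum to
$$pq(pq'+qp')+p'q'(pp'+qq')+2pqp'q',$$
and therefore $\Delta_{[4]}(A)-\Delta_{[4]}(B)=(p-q)(p'-q')(pq-p'q')$. The matrix $A^5$ is $A_{[4]}$ with $s$ subtracted from every entry. Hence $A^5$ and $B^5$ have the same proper principal minors, and
$$\det A^5-\det B^5=(p-q)(p'-q')\big[pq-p'q'+s(p'+q'-p-q)\big].$$
By Lemma \ref{lm:elim}, the pair is critical if and only if $pq=p'q'$, $p\ne q$, $p'\ne q'$, and $p+q\ne p'+q'$. For combinatorially symmetric $A$, these are the conditions defining a pentagon.
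\end{proof}

We record three properties of a pentagon, each of which can be read from \eqref{eq:pent}. The first two are unchanged by scaling.
\begin{enumerate}
\item[(P1)] The triangles $125,235,345,124,134$ are reversed but not straight, and have $A(C)/A(C^{-1})=(p/q)^{\pm1}$. The triangles $135,145,245,123,234$ are straight but not reversed, and have $A(C)/A(C^{-1})=(p'/q')^{\pm1}$. Each of these two families covers all ten edges and contains two edge-disjoint triangles.
\item[(P2)] The products $w_{ij}=A_{i,j}A_{j,i}$ satisfy $w_{ij}w_{kl}=w_{ik}w_{jl}$ for distinct $i,j,k,l$.
\item[(P3)] Listing the vertices in the order $4,1,5,3,2$ and normalizing at the last one gives a pentagon with parameters $(1/q,1/p,1/q',1/p')$. This relabeling is a five-cycle, so any vertex can play the role of vertex $5$.
\end{enumerate}

\section{Identifying All Critical Pairs}\label{sec:classify}

In this section, we answer (Q1). We first reduce the problem to finding hinges, then treat two special situations in orders five and six, and finally carry out the induction.

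\subsection{From Hinges to Ladders}

\begin{lemma}\label{lm:hinges}
If $(A,B)$ is critical and both $(A,B)$ and $(A,B^T)$ have a hinge, then $(A,B)$ is equivalent to a cycle pair or a ladder.
\end{lemma}

\begin{proof}
If $G$ is a cycle, Lemma \ref{lm:basic}(ii) lets us make $B$ agree with $A$ off one edge, and the result is a cycle pair because its gap is nonzero. Suppose that $G$ is not a cycle, so that $N\ge4$. Let $e$ and $e'$ be hinges of $(A,B)$ and $(A,B^T)$. A shortest cycle $C$ through $e$ is induced and twisted. By Lemma \ref{lm:basic}(iii) it is reversed, so it avoids $e'$. In particular, $e\ne e'$.

After a diagonal similarity, $B$ agrees with $A$ off $e$. Every cycle $C'$ of $G-e-e'$ is both straight and reversed, so $A(C')=A(C'^{-1})$. Working along a spanning forest, we find an invertible diagonal $D$ for which $DA$ is symmetric off $e$ and $e'$, and we replace $(A,B)$ by $(DA,DB)$. Since $C$ is reversed, $B$ is now obtained from $A$ by exchanging the two entries at $e$. By Lemma \ref{lm:swap} and \eqref{eq:crit}, $A$ is asymmetric at both $e$ and $e'$, and $\det(A+X)_{\overline{e'},\overline e}$ is a nonzero constant. If $e$ and $e'$ are disjoint, Lemma \ref{lm:const} shows that the pair is a ladder after relabeling.

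Otherwise, say $e=\{1,2\}$ and $e'=\{1,3\}$. By Lemma \ref{lm:path}, $G-1$ is a path from $2$ to $3$. The neighbor $u$ of $2$ on this path is not $3$, as $N\ge4$. Vertex $2$ has degree two in $G$, so $\{2,u\}$ is also a hinge of $(A,B)$. It is disjoint from $e'$, and we repeat the argument with it in place of $e$.
\end{proof}

\begin{lemma}\label{lm:four}
Every critical pair of order three or four has a hinge, and is therefore equivalent to a cycle pair or a ladder.
\end{lemma}

\begin{proof}
If $G$ is a cycle, every edge is a hinge. If $G$ is a diamond, its two triangles are not both reversed, so one is straight, and any edge outside that triangle is a hinge. If $G$ is complete on four vertices, any three triangles are the fundamental cycles of a star, so at most two triangles are reversed. Hence two are straight, and the edge in neither of them is a hinge. The same applies to $(A,B^T)$, so Lemma \ref{lm:hinges} gives the last claim.
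\end{proof}

\subsection{Orders Five and Six}

Suppose that $(A,B)$ is critical, $N\ge4$, and $v$ is adjacent to all other vertices. Normalize at $v$, so that $A^v_{i,j}=A_{i,j}-s$ and $B^v_{i,j}=B_{i,j}-s$. Comparing minors of order two of $A^v$ and $B^v$ gives $\{B_{i,j},B_{j,i}\}=\{A_{i,j},A_{j,i}\}$. We color each edge $ij$ of the complete graph $G^v$ as follows:
$$\text{white if }A_{i,j}=A_{j,i},\quad\text{red if }B_{i,j}=A_{j,i}\ne A_{i,j},\quad\text{blue if }B_{i,j}=A_{i,j}\ne A_{j,i}.$$
A similar coloring is used for skew-symmetric matrices in \cite{BC}. Red and blue edges are edges of $G$, and both colors occur, since $B\ne A$ and $B\ne A^T$. Along a cycle that is straight for $(A^v,B^v)$, the product of $(A_{j,i}-s)/(A_{i,j}-s)$ over the red edges is one. This gives the following rule.
\begin{enumerate}
\item[(R)] A cycle that is straight for $(A^v,B^v)$ cannot have exactly one red edge. If its red edges are exactly $ij$ and $jk$, then $A_{i,j}=A_{k,j}$ and $A_{j,i}=A_{j,k}$. The same holds for reversed cycles and blue edges.
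\end{enumerate}

\begin{lemma}\label{lm:five}
A critical pair of order five in which some vertex is adjacent to all others has a hinge or is equivalent to a pentagon.
\end{lemma}

\begin{proof}
Let this vertex be $5$, and normalize and color as above. By Lemma \ref{lm:four}, $(A^5,B^5)$ is equivalent to a ladder. So we can name its vertices $a,b,c,d$ in such a way that, for this pair, $G^5-ab$ is straight, $G^5-cd$ is reversed, and
\begin{equation}\label{eq:block}
(A_{a,c}-s)(A_{b,d}-s)\ne(A_{a,d}-s)(A_{b,c}-s).
\end{equation}
We apply (R) to the straight triangles $acd,bcd$, the reversed triangles $abc,abd$, and the cycle $Z=a\,c\,b\,d\,a$, which is both straight and reversed.

\medskip\noindent{\bf Case I:} $Z$ has no red edge.

The triangle $acd$ shows that $cd$ is not red. So $ab$ is the only red edge, and it is a hinge of $(A,B)$.

\medskip\noindent{\bf Case II:} $Z$ has a red edge and no blue edge.

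The triangle $abc$ shows that $ab$ is not blue, so $cd$ is the only blue edge. We may assume that $Z$ has a red edge at $a$. The triangle $acd$ shows that both $ac$ and $ad$ are red, with $A_{a,c}=A_{a,d}=:p$ and $A_{c,a}=A_{d,a}=:q$. By \eqref{eq:block}, $A_{b,c}\ne A_{b,d}$, so the triangle $bcd$ shows that $bc$ and $bd$ are white.

The matrix $B^T$ is $A$ with the entries at $cd$ exchanged. Multiply row $a$ of both $A$ and $B^T$ by $q/p$, and apply Lemma \ref{lm:swap} to their submatrices on $\{a,b,c,d\}$. These have equal determinants, so
$$(A_{c,d}-A_{d,c})\Big(\frac qpA_{a,b}-A_{b,a}\Big)\,q\,(A_{b,d}-A_{b,c})=0.$$
Only the second factor can vanish. Thus either $ab$ is not an edge of $G$, or it is red with $g(a,b)=q/p$. Also $g(a,c)=g(a,d)=q/p$, and every edge not at $a$ has gain one. Therefore $\{a,5\}$ is a hinge.

\medskip\noindent{\bf Case III:} $Z$ has a red edge and a blue edge.

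By (R), it has two of each. If the red edges are adjacent, then so are the blue ones, and (R) shows that $A_{\{a,b\},\{c,d\}}$ has equal rows or equal columns. This contradicts \eqref{eq:block}. So we may assume that $ac,bd$ are red and $ad,bc$ are blue. Then $cd$ must be red and $ab$ must be blue, and the four triangles give
\begin{align*}
A_{a,c}&=A_{d,c}=A_{d,b}, & A_{c,a}&=A_{c,d}=A_{b,d},\\
A_{a,b}&=A_{c,b}=A_{a,d}, & A_{b,a}&=A_{b,c}=A_{d,a}.
\end{align*}
With $(a,c,d,b)=(1,2,3,4)$, the matrix $A$ has the form \eqref{eq:pent}, and $B$ is obtained by exchanging $p$ and $q$. By Proposition \ref{prop:suff}, the pair is a pentagon.
\end{proof}

The next lemma prevents pentagons from giving rise to exceptions of higher order.

\begin{lemma}\label{lm:six}
If $(A,B)$ is a critical pair of order six, then no pair $(A^v,B^v)$ is equivalent to a pentagon.
\end{lemma}

\begin{proof}
Suppose otherwise, and label the vertices so that $v=6$ and $(A^6,B^6)$ is a scaling of a pentagon over $\F(s)$. The quantities
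\begin{equation}\label{eq:param}
A^6_{i,j}\big/\big(A^6_{i,5}A^6_{5,j}\big),\qquad i,j\in[4],\ i\ne j,
\end{equation}
then follow the pattern \eqref{eq:pent}, with distinct values $p,q,p',q'\in\F(s)$ satisfying $pq=p'q'$. The nonzero polynomial $w_{ij}=A^6_{i,j}A^6_{j,i}$ has degree two if $i$ and $j$ are both neighbors of $6$, and degree zero otherwise. Vertex $6$ has at least two neighbors, so (P2) shows that it has at most one non-neighbor.

\medskip\noindent{\bf Case I:} Vertex $6$ has one non-neighbor.

By (P3), we may assume that it is $5$. Then \eqref{eq:param} is a polynomial of degree one with leading coefficient $y_iz_j$, where $y_i=-A_{i,6}/A_{i,5}$ and $z_j=A_{6,j}/A_{5,j}$. The repeated entries in columns $2,3,4$ of \eqref{eq:pent} give $y_1=y_3$, $y_2=y_4$, and $y_1=y_2$. Those in rows $1,2,3$ give $z_3=z_4$, $z_1=z_3$, and $z_2=z_4$. So $p,q,p',q'$ have the same leading coefficient, and $pq=p'q'$ forces $p\in\{p',q'\}$, a contradiction.

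\medskip\noindent{\bf Case II:} Vertex $6$ is adjacent to all others.

Normalize at $6$ and color the edges of $G^6$. Each of $p,q,p',q'$ now has the form $(x-s)/((y-s)(z-s))$ with $x,y,z\in\F$. So the ratio of any two of them has all its zeros and poles in $\F$ and takes the value one at $s=\infty$. Let $h=p/q$ and $h'=p'/q'$. These are not constant, and
\begin{equation}\label{eq:squares}
hh'=(p/q')^2,\qquad h/h'=(p/p')^2.
\end{equation}

We claim that the zeros and poles of $h$ are simple. For each triangle $C$ in the first family of (P1), $B^6(C)/A^6(C)=h^{\pm1}$ is a product of one factor $(A_{j,i}-s)/(A_{i,j}-s)$ for each red edge of $C$. If $h$ had a multiple zero or pole, each of these triangles would have at least two red edges. They are reversed, so by (R) they would have no blue edge. This is impossible, because they cover all ten edges. Exchanging the colors and the families shows that the zeros and poles of $h'$ are also simple. By \eqref{eq:squares}, the set $\Omega$ of points at which $h$ has a zero or pole is the same as that for $h'$. Its size is even and positive.

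Fix $r\in\Omega$. Give each edge $ij$ of $G^6$ a weight equal to the order of vanishing of $w_{ij}$ at $r$, and let $m$ be the total weight. By (P1), each of the ten triangles has odd weight. Summing over them shows that $3m$, and hence $m$, is even. By (P2), the three perfect matchings on any four vertices have equal weight, which cannot be zero. Summing over the five sets of four vertices gives $3m\ge15$. Thus $m\ge6$.

The product of all ten $w_{ij}$ has degree $20$, so $|\Omega|\le3$, and therefore $|\Omega|=2$. It follows that $h'=h^{\pm1}$. By \eqref{eq:squares}, one of $p/q'$ and $p/p'$ has square one. Its value at infinity is one, so $p\in\{p',q'\}$, a contradiction.
\end{proof}

\subsection{The General Case}

\begin{proposition}\label{prop:hinge}
Every critical pair of order $N\ge3$ has a hinge or is equivalent to a pentagon.
\end{proposition}

\begin{proof}
We use induction on $N$, over all fields at once. By Lemma \ref{lm:four}, we may assume that $N\ge5$. By induction and Lemma \ref{lm:six}, every pair $(A^v,B^v)$ has a hinge $e_v$. By Lemma \ref{lm:elim}(i),
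\begin{equation}\label{eq:ev}
\text{every twisted cycle of $G-v$ contains $e_v$.}
\end{equation}

\medskip\noindent{\bf Case I:} Some vertex $v$ lies in no twisted triangle.

By Lemma \ref{lm:elim}(ii), all gains of $(A^v,B^v)$ lie in $\F$. After a diagonal similarity of $B$ over $\F$, they equal one off $e_v$. So $g=1$ on $G-v-e_v$, and $g(i,v)=g(j,v)$ for all neighbors $i,j$ of $v$ with $ij\ne e_v$. Unless the neighbors of $v$ are exactly the two ends of $e_v$, these equalities show that $g(\cdot,v)$ is constant. A diagonal similarity at $v$ then makes $g=1$ off $e_v$. As $G$ is not straight, $e_v$ is an edge of $G$ and a hinge.

Suppose now that $v$ has just two neighbors $i,j$ and that $e_v=ij$. We can arrange that $g(v,j)=1$. If $ij$ is not an edge of $G$, then $iv$ is a hinge. Otherwise, the triangle $vij$ is straight, so $g(i,j)=g(i,v)=:t$, and $t\ne1$. Let $M$ be $A_{[N]\setminus v}$ with both entries at $ij$ replaced by zero, and let $c_1,c_2$ be the $(i,j)$ and $(j,i)$ cofactors of $M+X$. These cofactors do not involve the diagonal entries at $i$ and $j$. The matrices $A^v$ and $B^v$ differ only at $ij$, so
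$$\delta s=\det(A^v+X)-\det(B^v+X)=(1-t)\big(A^v_{i,j}\,c_1-t^{-1}A^v_{j,i}\,c_2\big).$$
Setting $s=0$ shows that $c_2$ is a scalar multiple of $c_1$. The coefficient of $s$ then shows that $c_1$ is a nonzero constant. By Lemma \ref{lm:path}, $G-v-ij$ is a path from $i$ to $j$. Deleting any edge of this path from $G$ leaves $vij$ as the only cycle, so that edge is a hinge.

\medskip\noindent{\bf Case II:} Every vertex lies in a twisted triangle, and all twisted triangles share an edge, say $\{1,2\}$.

Then $12k$ is a twisted triangle for every $k\ge3$. Given distinct $k,l\ge3$, choose $v\notin\{1,2,k,l\}$. By \eqref{eq:ev}, $e_v=\{1,2\}$, and every cycle within $\{1,2,k,l\}$ that avoids this edge is straight. As $k,l$ vary, these include all fundamental cycles of $G$ minus the edge $\{1,2\}$, for the spanning tree with edges $\{2,3\}$ and $\{1,k\}$, $k\ge3$. So $\{1,2\}$ is a hinge.

\medskip\noindent{\bf Case III:} Every vertex lies in a twisted triangle, and no edge lies in all of them.

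By \eqref{eq:ev}, any family of twisted triangles without a common edge covers all the vertices. Suppose that every two twisted triangles share an edge. Take two of them, $abc$ and $abd$, and a third avoiding $ab$. The third is $acd$ or $bcd$, so the three have no common edge and cover only four vertices, a contradiction.

Hence there are two edge-disjoint twisted triangles $T_1,T_2$, and they cover all the vertices. If they share a vertex, then $N=5$ and Lemma \ref{lm:five} applies.

Otherwise $N=6$. Any other triangle meets $T_1$ or $T_2$ in exactly one vertex, and together with it covers only five vertices, so it is straight. Let $T_1=vij$. By Lemma \ref{lm:elim}(ii), $ij$ is the only edge of $G^v$ with gain outside $\F$. So every cycle of $G^v$ through $ij$ is twisted and contains $e_v$, which by \eqref{eq:ev} is an edge of $T_2$. However, $G^v-ij$ is connected and contains $T_2$, so $G^v-ij-e_v$ is connected. Thus some cycle through $ij$ avoids $e_v$, a contradiction.
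\end{proof}

\begin{theorem}\label{thm:main}
Over any field, a pair of combinatorially symmetric matrices of order $N\ge3$ has equal proper principal minors and unequal determinants if and only if it is equivalent to a cycle pair, a ladder, or a pentagon.
\end{theorem}

\begin{proof}
One direction is Proposition \ref{prop:suff}. Let $(A,B)$ be critical and not equivalent to a pentagon. By Proposition \ref{prop:hinge}, it has a hinge. If $(A,B^T)$ were equivalent to a pentagon, then by (P1) the pair $(A,B)$ would have two edge-disjoint twisted triangles, and so no hinge. Hence $(A,B^T)$ has a hinge as well, and Lemma \ref{lm:hinges} applies.
\end{proof}

Some assumption on the zeros is needed. For instance, the top right entry of an upper Hessenberg matrix affects no proper principal minor, and we do not classify pairs with arbitrary patterns of zeros. However, it is usually enough to make the assumption for just one of the two matrices.

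\begin{proposition}\label{prop:any}
Let $N\ge3$, and let $A$ be combinatorially symmetric with a connected graph $G$ that is not a path. Then every matrix $B$ with the same proper principal minors as $A$ is combinatorially symmetric.
\end{proposition}

\begin{proof}
We have $B_{i,j}B_{j,i}=A_{i,j}A_{j,i}$ for all $i,j$. Suppose that $B_{i,j}\ne0$ for some distinct non-adjacent $i,j$, chosen at minimum distance in $G$, and let $S$ be the vertex set of a shortest path between them. In the order of this path, $A_S$ is tridiagonal, and so is $B_S$ apart from the single entry $B_{i,j}$. Hence $\Delta_S(B)-\Delta_S(A)$ is a signed product of nonzero entries of $B$. This forces $S=[N]$, so $G$ is a path.
\end{proof}

\section{Recovering Large Principal Minors from Small Ones}\label{sec:recover}

\subsection{The Number of Possible Determinants}

If $G$ is a cycle and $\F$ is infinite, cycle pairs give infinitely many determinants with the same proper principal minors. For $N=4$, changing the signs of the entries of a real skew-symmetric matrix preserves its proper principal minors and can give four determinants, such as $(4\pm2\pm1)^2$. Outside of these cases, (Q2) has a uniform answer.

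\begin{theorem}\label{thm:two}
Let $A$ be combinatorially symmetric of order $N\ge5$, and suppose that its graph $G$ is not a cycle. Then the combinatorially symmetric matrices with the same proper principal minors as $A$ have at most two distinct determinants. If $G$ is also connected and not a path, the same holds among all matrices.
\end{theorem}

\begin{proof}
The last claim follows from the first by Proposition \ref{prop:any}. Suppose that $A,B,M$ are pairwise critical. Since $G$ is two-connected and not a cycle, it has a vertex $v$ of degree at least three. The matrices $A^v,B^v,M^v$ are pairwise critical, and $G^v$ contains a triangle, so it is not a cycle. We may therefore assume that $N=5$.

We first note that three pairwise critical matrices cannot have the diamond as their graph. By Lemma \ref{lm:basic}(iii), after transposing some of them, all three have the same product along one oriented triangle. Their products along the other triangle take at most two values. So the diamond is straight for some pair, contrary to Lemma \ref{lm:basic}(ii).

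Next, $G$ has minimum degree at least three. Suppose that $z$ has only two neighbors $x,y$, and let $u,u'$ be the remaining vertices. Neither $G^u$ nor $G^{u'}$ is complete or a diamond, so both are four-cycles in which $x$ and $y$ are not adjacent. Hence $xy$ is not an edge of $G$, the vertices $u,u'$ have degree two, and neither is adjacent to both $x$ and $y$. By two-connectivity, $G$ is a five-cycle, a contradiction.

By Lemma \ref{lm:basic}(iii), the set $\{A(C),A(C^{-1})\}$ for a triangle $C$ is the same for all three matrices. In a pentagon, it has two elements for every triangle. In a dense ladder of order five, it has one element for the triangle $135$. So if one of the three pairs is equivalent to a pentagon, all are, and they have $15$ twisted triangles in total. This is impossible, since each triangle is twisted for zero or two of the pairs. By Theorem \ref{thm:main}, all three pairs are equivalent to ladders.

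Choose disjoint hinges $e_1,e_1'$ of $(A,B),(A,B^T)$. Likewise choose $e_2,e_2'$ for $(A,M)$ and $e_3,e_3'$ for $(B,M)$. We claim that $e_1,e_2,e_3$ are the edges at a vertex of degree three. We may assume that $B$ differs from $A$ exactly on $e_1$, that $M$ differs from $A$ exactly on $e_2$, and that $DMD^{-1}$ differs from $B$ exactly on $e_3$, for some diagonal $D$. If $D$ is scalar, then $e_1=e_2=e_3$. An induced cycle through this edge then has three different products, contrary to Lemma \ref{lm:basic}(iii). So $D$ is not scalar, and a level set of its diagonal defines an edge cut contained in $\{e_1,e_2,e_3\}$. The minimum degree is at least three, so at least four edges leave any set of two vertices. The cut therefore isolates a single vertex, which proves the claim.

Transposing $B$, $M$, or both, we find that each of
$$\{e_1,e_2,e_3\},\quad\{e_1,e_2',e_3'\},\quad\{e_1',e_2,e_3'\},\quad\{e_1',e_2',e_3\}$$
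is the set of all edges at some vertex. These four vertices are distinct, because $e_1\cap e_1'=e_2\cap e_2'=\emptyset$. Each listed edge appears twice, and so joins two of them. The fifth vertex is then isolated, a contradiction.
\end{proof}

\subsection{Magnitude-Symmetric Matrices without Genericity}

We now turn to (Q3). Following \cite{BU}, we give each edge $ij$ of the graph of a real magnitude-symmetric matrix $K$ the \emph{charge} $\epsilon_{i,j}=K_{j,i}/K_{i,j}=\pm1$. A cycle is positive or negative according to the product of its charges. Negating row $i$ of $K$ negates the charges at $i$; this is called \emph{switching}, and it does not change the charge of a cycle. By a \emph{biclique} we mean the set of all pairs joining two disjoint nonempty sets of vertices.

\begin{definition}
A charged graph on $n\ge4$ vertices is a \emph{charged ladder} if, after switching and labeling its vertices by $[n]$:
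\begin{enumerate}[(a)]
\item the negative edges are exactly $\{1,2\}$ and $\{n-1,n\}$;
\item for $2\le k\le n-1$, the edges $ij$ with $i<k<j$ form a biclique;
\item for $2\le k\le n-2$, if the edges $ij$ with $i\le k<j$ form a biclique, then $\{k,k+1\}$ is an edge.
\end{enumerate}
\end{definition}

Let $b(G)$ be the largest order of an induced subgraph of $G$ with no negative cycle.

\begin{theorem}\label{thm:mag}
Let $G$ be a charged graph on $[N]$, and let $S\subseteq[N]$ with $|S|\ge3$. There are real magnitude-symmetric matrices $K,K'$ with charged graph $G$ for which $(K_S,K'_S)$ is critical if and only if $G[S]$ is a positive cycle or a charged ladder.

Consequently, if $K$ has charged graph $G$ and a magnitude-symmetric matrix $K'$ has the same principal minors of order at most $b(G)+2$, then all principal minors of $K$ and $K'$ agree.
\end{theorem}

\begin{proof}
Entries outside $S$ play no role in the first claim, so take $S=[N]$. Suppose that $(K,K')$ is critical. All ratios $K(C)/K(C^{-1})$ equal $\pm1$. For a pentagon, (P1) would give $q=-p$ and $q'=-p'$, and then $pq=p'q'$ would force $p'\in\{p,q\}$. So this case does not occur. If $G$ is a cycle $C$, it is positive, as otherwise the two orientations of $C$ cancel in both determinants.

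In the remaining case, the pair is equivalent to a ladder. The scalings in the proof of Lemma \ref{lm:hinges} are products of gains and charges, so their entries are $\pm1$ and they act on $G$ by switching. We may thus assume that $(K,K')$ is a ladder, which gives (a). The support of a matrix of rank one is a biclique, so (b) follows from \eqref{eq:ranks}, and from two-connectivity when $k=2$ or $k=N-1$. If (c) failed, then row $k$ or column $k+1$ of $K_{\le k,>k}$ would vanish. This block would then have the same rank as $K_{<k,>k}$ or $K_{<k+1,>k+1}$, which is at most one, contrary to \eqref{eq:ranks}.

Conversely, on a positive cycle we obtain a cycle pair with $t=-1$. On a charged ladder, for each edge $ij$ with $i<j$, let $K_{i,j}=2$ if $j=i+1$ and $K_{i,j}=1$ otherwise, and let $K_{j,i}=\epsilon_{i,j}K_{i,j}$. By (b), each $K_{<k,>k}$ has rank one, so $K_{\le k,>k}$ has rank one or two. Suppose that it has rank one for some $2\le k\le N-2$. Its support is then a biclique. This biclique contains $\{k,k+1\}$ by (c), and involves a row $i<k$ and a column $j>k+1$ by (b). The block therefore contains the submatrix $\left(\begin{smallmatrix}1&1\\2&1\end{smallmatrix}\right)$, a contradiction. So \eqref{eq:ranks} holds, and negating $K_{1,2}$ and $K_{2,1}$ produces a ladder. We undo the switching by negating rows of both matrices.

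For the last claim, let $S$ be a minimal set on which the principal minors disagree. The minors of order at most two agree, so $|S|\ge3$ and $K'$ has charged graph $G$. Deleting one vertex from a cycle, or the first and last vertices from a charged ladder, leaves no negative cycle. Hence $|S|\le b(G)+2$, a contradiction.
\end{proof}

The following example shows that the bound is attained, even when the order $\ell_+$ that suffices for generic matrices \cite[Theorem 1]{BU} is four. For a two-connected graph, $\ell_+$ is the least $\ell$ such that the positive cycles of length at most $\ell$ span all positive cycles over $\mathsf{GF}(2)$.

\begin{example}
Let $N\ge5$, and let $G$ be the complete graph in which only $\{1,2\}$ and $\{N-1,N\}$ are negative. The positive triangles, together with one four-cycle through both negative edges, span all positive cycles, so $\ell_+=4$. On the other hand, $G$ is a charged ladder and $b(G)=N-2$. The matrices $K,K'$ constructed above are dense, and they differ only in their principal minor of order $N=b(G)+2$. For small $\eta>0$, the matrices $\frac12I+\eta K$ and $\frac12I+\eta K'$ are kernels of two different signed DPPs that have the same distribution on every set of $N-1$ items.
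\end{example}

\subsection{Dense Matrices}

Finally, let $A$ be a dense matrix over any field, and let $B$ be any matrix with the same principal minors of order at most four. Then $B$ is dense as well. By Theorem \ref{thm:main}, the two matrices have the same principal minors of all orders unless they restrict, up to equivalence, to a pentagon or to a ladder of order at least five.

This identifies the role of the rank-one extension property in \cite[Theorem 1.3]{ACGGRS}. The property requires that every singular submatrix $A_{\{i,j\},\{k,l\}}$, with $i,j,k,l$ distinct, lie in a submatrix $A_{S,\bar S}$ of rank one. It is preserved by scaling and inherited by principal submatrices, and each of the two obstructions violates it. In a pentagon, $A_{\{1,4\},\{2,3\}}$ is singular, and appending row or column $5$ raises its rank because $p\notin\{p',q'\}$. In a ladder of order $n\ge5$, the submatrix $A_{\{1,2\},\{n-1,n\}}$ is singular. If it lay in a submatrix $A_{S,\bar S}$ of rank one, the invertible matrix $Q$ of Lemma \ref{lm:const}, which has order $n-2$, would have rank at most
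$$1+(n-2-|S|)+(n-2-|\bar S|)=n-3.$$
So the order-four theorem of \cite{ACGGRS} follows, and its hypothesis can be weakened to the absence of these two kinds of principal submatrices.

\end{document}
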